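# Almost convexity in Lyapunov's theorem and duality for nonconvex integral problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov's convexity theorem fails in infinite dimensional spaces. We prove that almost convexity survives. Consider a Bochner space $L^p$, $1\le p<\infty$, over a finite nonatomic measure. The image of a bounded, countably decomposable subset under a narrow operator (for instance, the integral) has a convex closure and contains the relative interior of this closure. An unbounded version of this result gives strong duality for integral problems with arbitrary measurable integrands and constraints in a Banach space, under a regularity condition of Attouch–Brézis type. Equality constraints are allowed. A bounded linear constraint operator has this duality property if and only if it is narrow. A version for $L^\infty$ is included. Applications concern problems with infinitely many moment constraints, the relaxation of scalar variational integrals, and exact controllability with integer-valued controls.

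**Keywords.** almost convex sets, Lyapunov's theorem, narrow operators, nonconvex duality, perturbation approach

**AMS subject classification (2020).** 49N15, 28B20, 46G10, 90C26

## 1 Introduction

A basic question of duality theory is which nonconvex problems have strong duality under the regularity conditions of the convex case. Boţ, Kassay and Wanka [4] gave an answer in finite dimensions using *almost convex* sets ([10]). These are the sets whose closure is convex and which contain the relative interior of their closure. The only convexity their argument needs is almost convexity of the epigraph of the infimal value function, and they obtain it by assuming that the data are almost convex. As they point out, this adds nothing for lower semicontinuous data, which are then convex. One is led to ask whether some natural operation *creates* almost convexity from data with no convexity at all. We show that integration does.

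By Lyapunov's theorem, the integral of a set-valued map into $\mathbb R^n$ over a nonatomic measure is convex. This yields duality for nonconvex integral problems with finitely many constraints ([3], [8]). In infinite dimensions the theorem is false ([7]), and three substitutes are in use.

- The closure of the integral is convex (Uhl [20], Hiai and Umegaki [12]). This suffices for inequality constraints with an interior Slater point. For equality constraints it gives only approximate feasibility, as do the rounding methods of mixed-integer control ([11]).
- Convexity holds for all set-valued maps precisely when the measure space is saturated (Podczeck [18], Sun and Yannelis [19]). This excludes Lebesgue measure.
- Convexity holds for an operator which annihilates a nonzero bounded function on every set of positive measure (Kingman and Robertson [14]). Kalogerias and Pougkakiotis [13] use this to prove nonconvex duality for constraints involving conditional expectations.

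We obtain exact conclusions without saturation and without a condition on the kernel. The appropriate hypothesis is that the constraint operator is *narrow* in the sense of Plichko and Popov [17], as the Bochner integral always is. Theorem 2.1 shows that such an operator maps countably decomposable sets to almost convex sets, under a boundedness or Baire category condition. The images need not be convex, even when they have interior points.

Theorem 3.2 then gives strong duality, with no convexity or semicontinuity of the integrands, under the condition of Attouch and Brézis [2] for the convexified constraints. Feasibility of the nonconvex problem is part of the conclusion. Theorem 3.3 shows that narrowness is necessary. It therefore identifies exactly the operators for which convexity of the integrand can be omitted from the Fenchel duality theorem.

The main proof combines an approximate splitting argument, in the spirit of [17] and [20], with the iteration of the open mapping theorem. Corrections on sets of small measure also occur in Alberti's theorem on gradients [1] and in Frankowska's inverse mapping approach to control [9]. The passage from almost convexity to duality follows [4].

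Section 2 contains the almost convexity theorem, Section 3 the duality theorem and its converse, and Section 4 the applications.

## 2 Almost convex sets and narrow operators

### 2.1 Basic properties

All Banach spaces are real. For a subset $C$ of a Banach space $Y$, let $ri(C)$ be its interior relative to its closed affine hull. For convex $M$, let $sqri(M)$ be the set of $y\in M$ such that $\bigcup_{\lambda>0}\lambda(M-y)$ is a closed linear subspace. Baire's theorem gives $sqri(M)\subseteq ri(cl(M))$.

**Definition 2.1** (cf. [4], [10]) *A set $C$ is almost convex if $cl(C)$ is convex and $ri(cl(C))\subseteq C$. A function is almost convex if its epigraph is.*

Throughout, $(\Omega,\Sigma,\mu)$ is a nonatomic measure space with $0<\mu(\Omega)<\infty$, and
$$X=L^{p_1}(\mu;E_1)\times\dots\times L^{p_m}(\mu;E_m),\qquad \|u\|=\max_i\|u^i\|_{p_i}.$$
Here $1\le p_i\le\infty$, and $E_i$ is a separable Banach space, finite dimensional if $p_i=\infty$. Thus simple functions with values in $E=E_1\times\dots\times E_m$ are dense in $X$. The main case is $m=1$, but a further factor will carry the objective.

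An *operator* is a bounded linear map $A:X\to Y$ such that
$$u_j\to u\ \text{a.e.},\quad \sup_j\|u_j^i(\cdot)\|\in L^{p_i}(\mu)\ \text{for all } i,\quad Au_j\to y\quad\Longrightarrow\quad Au=y. \tag{1}$$
If all exponents are finite, (1) holds automatically by dominated convergence.

A *sign on* $S\in\Sigma$ is a real measurable function $\sigma$ with $|\sigma|=1_S$.

**Definition 2.2** *An operator $A$ is narrow if for all $e\in E$, $S\in\Sigma$ and $\varepsilon>0$ there is a sign $\sigma$ on $S$ with $\|A(\sigma e)\|<\varepsilon$.*

For scalar $L^p$ with $p<\infty$ this is the usual notion ([16], [17]). In the vector case the sign may depend on $e$, which matters in Theorem 4.3.

**Lemma 2.1** *Let $A$ be narrow, $w\in X$, and $\varphi\in L^1(\mu;Z)$ for a Banach space $Z$. For all $\theta\in[0,1]$ and $\varepsilon>0$ there is $B\in\Sigma$ with*
$$\|A(1_Bw)-\theta Aw\|<\varepsilon,\qquad \Big\|\int_B\varphi\,d\mu-\theta\int_\Omega\varphi\,d\mu\Big\|<\varepsilon .$$

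**Proof:** Put $\nu(B)=(A(1_Bw),\int_B\varphi\,d\mu)$. We claim that
$$\inf_{B\subseteq S}\|\nu(B)-\tfrac12\nu(S)\|=0\qquad\text{for all } S\in\Sigma. \tag{2}$$
Replacing $w$ and $\varphi$ by nearby simple functions changes $\nu$ uniformly little. By additivity we may therefore assume that $w=e$ and $\varphi=c$ are constant on $S$.

Divide $S$ into $N$ sets $S_l$ of equal measure, and choose signs $\sigma_l$ on $S_l$ with $\|A(\sigma_le)\|<N^{-2}$. We have $|\int\sigma_l\,d\mu|\le\mu(S)/N$. Replacing $\sigma_l$ by $-\sigma_l$ where necessary, we keep all partial sums of these integrals at most $\mu(S)/N$ in absolute value. For $\sigma=\sum_l\sigma_l$ and $B=\{\sigma=1\}$,
$$\nu(B)-\tfrac12\nu(S)=\tfrac12\Big(A(\sigma e),\,c\int\sigma\,d\mu\Big)=O(1/N).$$
This proves (2).

Repeated use of (2) divides $\Omega$ into $2^k$ sets on each of which $\nu$ is as close to $2^{-k}\nu(\Omega)$ as we wish. Their unions give the assertion for dyadic $\theta$, and hence for all $\theta$. ■

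**Lemma 2.2** *(i) If $A$ is narrow, so is the operator $(u,r)\mapsto(Au,\int r\,d\mu)$ on $X\times L^1(\mu)$.*

*(ii) Let $A$ be an operator. Suppose that for each $e\in E$ there is $k_e\in L^1(\mu;Y)$ with $A(1_Be)=\int_Bk_e\,d\mu$ for all $B\in\Sigma$. Then $A$ is narrow. In particular, the Bochner integral is narrow.*

**Proof:** For (i), property (1) is inherited from $A$. Apply Lemma 2.1 with $\theta=\frac12$, $w=1_Se$ and $\varphi=1_S$. For (ii), apply it to the zero operator with $\theta=\frac12$ and $\varphi=1_Sk_e$. In both cases take $\sigma=1_{S\cap B}-1_{S\setminus B}$. ■

A set $D\subseteq X$ is *decomposable* if $u+1_B(v-u)\in D$ for all $u,v\in D$ and $B\in\Sigma$. Let $D^\sigma$ consist of all $u\in X$ for which there are a countable measurable partition $(B_j)$ of $\Omega$ and $u_j\in D$ with $u=u_j$ a.e. on $B_j$. We call $D$ *countably decomposable* if $D^\sigma=D$. The selections in $X$ of an arbitrary set-valued map form such a set. Write $D_n=\{u\in D:\|u\|<n\}$.

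**Lemma 2.3** *Let $A$ be narrow and $D$ decomposable. For $u,v\in D_n$, $0<\theta<1$ and $\varepsilon>0$ there is $w\in D_n$ such that*
$$\|Aw-(1-\theta)Au-\theta Av\|<\varepsilon,\qquad \mu\{w\ne u\}\le2\theta\mu(\Omega),$$
*and $\|w^i-u^i\|_{p_i}\le2n\theta^{1/p_i}$ whenever $p_i<\infty$.*

**Proof:** Apply Lemma 2.1 to $v-u$ and to the function $\varphi$ with components
$$1,\qquad \|v^i(\cdot)\|^{p_i}-\|u^i(\cdot)\|^{p_i},\qquad \|v^i(\cdot)-u^i(\cdot)\|^{p_i}\qquad(p_i<\infty).$$
Set $w=u+1_B(v-u)$. For $p_i=\infty$ we have $\|w^i\|_\infty<n$. For $p_i<\infty$, the numbers $\|w^i\|_{p_i}^{p_i}$ and $\|w^i-u^i\|_{p_i}^{p_i}$ are arbitrarily close to
$$(1-\theta)\|u^i\|_{p_i}^{p_i}+\theta\|v^i\|_{p_i}^{p_i}<n^{p_i}\quad\text{and}\quad\theta\|v^i-u^i\|_{p_i}^{p_i}<\theta(2n)^{p_i},$$
respectively. Also, $\mu(B)$ is arbitrarily close to $\theta\mu(\Omega)$. All assertions follow when the error in Lemma 2.1 is small enough. ■

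### 2.2 Almost convexity of images

For $D\subseteq X$ and a closed convex set $K\subseteq Y$, put $K_n=\{k\in K:\|k\|\le n\}$ and
$$C=A(D)+K,\qquad C_n=A(D_n)+K_n,\qquad \widehat C=\bigcup_ncl(C_n).$$
Thus $\widehat C$ consists of the limits of sequences $Au_j+k_j$ with $(u_j)\subseteq D$ and $(k_j)\subseteq K$ bounded. Clearly $C\subseteq\widehat C\subseteq cl(C)$.

**Theorem 2.1** *Let $A$ be narrow, $D$ nonempty and decomposable, and $K$ nonempty, closed and convex. Let $W$ be the closed affine hull of $C$. Then:*

*(i) $\widehat C$ and $cl(C)$ are convex;*

*(ii) if $\widehat C$ is not meager in $W$, then $\emptyset\ne ri(cl(C))\subseteq A(D^\sigma)+K$;*

*(iii) $sqri(conv(C))\subseteq A(D^\sigma)+K$, and the hypothesis of (ii) holds if $sqri(conv(C))\neq\emptyset$.*

**Proof:** (i). By Lemma 2.3, $cl(A(D_n))$ is convex. The sets $cl(C_n)$ are therefore convex, and they increase with $n$. Hence $\widehat C$ and its closure $cl(C)$ are convex.

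(ii). Interiors are taken in $W$. Some $cl(C_N)$ has an interior point $y_0$. Since $\widehat C$ is convex, $ri(cl(C))=int(\widehat C)\neq\emptyset$. Let $y$ belong to this set. For small $\delta>0$, the point $y+\delta(y-y_0)$ lies in some $cl(C_n)$ with $n\ge N$. Thus $y$ is interior to $cl(C_n)$. Fix $r>0$ with
$$\{z\in W:\|z-y\|\le r\}\subseteq cl(C_n). \tag{3}$$

We construct $u_j\in D_n$ and $k_j\in K_n$ such that $z_j=Au_j+k_j$ satisfies
$$\|z_j-y\|\le2^{-j}r. \tag{4}$$
For $j=0$ this is possible by (3). Given $u_j$ and $k_j$, put
$$\theta_j=\frac1{1+2^j},\qquad z'=y+2^j(y-z_j).$$
Then $(1-\theta_j)z_j+\theta_jz'=y$, and $z'\in cl(C_n)$ by (3) and (4). Choose $v\in D_n$ and $k'\in K_n$ with $\|Av+k'-z'\|<2^{-j-2}r$. Let $u_{j+1}$ be given by Lemma 2.3 for $u_j$, $v$, $\theta_j$ and $\varepsilon=2^{-j-2}r$, and set $k_{j+1}=(1-\theta_j)k_j+\theta_jk'$. Then
$$\|z_{j+1}-y\|\le\varepsilon+\theta_j\|Av+k'-z'\|\le2^{-j-1}r,$$
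which completes the induction.

Since $\|k_{j+1}-k_j\|\le2n\theta_j$, the sequence $(k_j)$ converges to some $k\in K$. Since $\sum_j\mu\{u_{j+1}\ne u_j\}<\infty$, the Borel–Cantelli lemma shows that $(u_j(t))$ is eventually constant for almost every $t$. Call its limit $u(t)$.

If $p_i<\infty$, then $\sum_j\|u^i_{j+1}-u^i_j\|_{p_i}\le2n\sum_j\theta_j^{1/p_i}<\infty$, so $\sup_j\|u^i_j(\cdot)\|\in L^{p_i}(\mu)$. If $p_i=\infty$, this supremum is at most $n$. Hence $u\in X$, and eventual constancy gives $u\in D^\sigma$. Finally, $Au_j\to y-k$ by (4), so (1) gives $y=Au+k$.

(iii). If $y\in sqri(conv(C))$, then
$$W-y=\bigcup_{j\ge1}j\,(conv(C)-y)\subseteq\bigcup_{j\ge1}j\,(\widehat C-y).$$
By Baire's theorem, $\widehat C$ is not meager in $W$. Moreover $y\in ri(cl(conv(C)))=ri(cl(C))$, so (ii) applies. ■

**Corollary 2.1** *Let $A$ be narrow, $D$ countably decomposable, and $K$ closed and convex. Then $C=A(D)+K$ is almost convex if $D$ is bounded or if $sqri(conv(C))\ne\emptyset$. In particular, the Aumann integral of an integrably bounded set-valued map into a separable Banach space is almost convex.*

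**Proof:** We may assume $C\neq\emptyset$. If $D$ is bounded, then $\widehat C=cl(C)$, so either $ri(cl(C))$ is empty or Theorem 2.1 (ii) applies. The other case follows from parts (ii) and (iii). The last assertion uses Lemma 2.2 (ii). ■

The theorem also gives information about boundary points.

**Theorem 2.2** *Let $A$ be narrow, $D$ countably decomposable, and $y\in M=conv(A(D))$. If the subspace*
$$L_y=\{d\in Y:\ y\pm\varepsilon d\in M\text{ for some }\varepsilon>0\}$$
*is closed, then $y\in A(D)$.*

**Proof:** The set $M_y=\{z\in M:y+\varepsilon(y-z)\in M\text{ for some }\varepsilon>0\}$ is the smallest face of $M$ containing $y$. The cone generated by $M_y-y$ is $L_y$, so $y\in sqri(M_y)$.

Let $D'=\{u\in D:Au\in M_y\}$. Since $M_y$ is a face, $conv(A(D'))=M_y$. For $u,v\in D'$ and $B\in\Sigma$, the elements $w=u+1_B(v-u)$ and $w'=v+1_B(u-v)$ of $D$ satisfy $\frac12(Aw+Aw')=\frac12(Au+Av)\in M_y$. Hence $w\in D'$, and $D'$ is decomposable. Theorem 2.1 (iii) with $K=\{0\}$ gives $y\in A((D')^\sigma)\subseteq A(D)$. ■

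If $\dim Y<\infty$, every $L_y$ is closed, and we recover the convexity assertion of Lyapunov's theorem. In infinite dimensions, Corollary 2.1 cannot be improved to convexity.

**Example 2.1** *(An Aumann integral with interior points which is not convex.)* Write an infinite dimensional separable Banach space as $Y_1\times\mathbb R$. Take a normalized basic sequence $(e_i)_{i\ge0}$ in $Y_1$, and put $k(t)=\sum_i2^{-i}t^ie_i$. The set
$$R=\Big\{\int_0^1\sigma k\,dt:\ \sigma\text{ a sign on }[0,1]\Big\}$$
is symmetric. It does not contain $0$, because the moments of a sign cannot all vanish. Thus it is not convex.

Let $P=\{(y,s):\|y\|+|s|\le1\}$. Define $\Gamma(t)=\{\pm(k(t),0)\}$ on $[0,1]$ and $\Gamma(t)=P$ on $]1,2]$. This map is bounded and has closed values. Its integral $(R\times\{0\})+P$ has interior points, but meets the hyperplane $s=1$ in the nonconvex set $R\times\{1\}$.

## 3 Strong duality for nonconvex integral problems

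Let $U$ be a measurable space, and let $f:\Omega\times U\to\mathbb R\cup\{+\infty\}$ and $b:\Omega\times U\to E$ be jointly measurable. For measurable $x:\Omega\to U$ write $f_x=f(\cdot,x(\cdot))$ and $b_x=b(\cdot,x(\cdot))$. We assume that
$$\mathcal U=\{x:\ f_x\in L^1(\mu),\ b_x\in X\}$$
is nonempty, and put $J(x)=\int f_x\,d\mu$ and $G(x)=Ab_x$. For a proper, convex and lower semicontinuous function $g$ on $Y$, consider
$$(P)\qquad\inf_{x\in\mathcal U}\{J(x)+g(G(x))\}.$$
The perturbation function $\Phi(x,y)=J(x)+g(G(x)+y)$ has the infimal value function $h(y)=\inf_{x\in\mathcal U}\Phi(x,y)$. Computing $-h^*$ gives the dual problem
$$(D)\qquad\sup_{y^*\in Y^*}\Big\{\inf_{x\in\mathcal U}\big[J(x)+\langle y^*,G(x)\rangle\big]-g^*(y^*)\Big\}.$$
The optimal values satisfy $v(D)\le v(P)$. *Strong duality* means that they are equal and that $(D)$ has a solution. The common value may be $-\infty$.

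We first need a Banach space form of Theorem 3.1 of [4].

**Theorem 3.1** *Let $h:Y\to\overline{\mathbb R}$ be almost convex, with $ri(cl(epi(h)))\ne\emptyset$ and $0\in ri(cl(dom(h)))$. Then $h(0)<+\infty$, and $h(0)=-h^*(y^*)$ for some $y^*\in Y^*$.*

**Proof:** The closed affine hull $Y_0$ of $dom(h)$ is a linear subspace. The set $O=ri(cl(epi(h)))$ is convex, open in $Y_0\times\mathbb R$, and a dense subset of $epi(h)$. Its projection to $Y_0$ is open and convex with closure $cl(dom(h))$, so it equals $ri(cl(dom(h)))$. Thus $(0,\alpha_0)\in O$ for some $\alpha_0$, and $h(0)\le\alpha_0$.

If $h(0)=-\infty$, any $y^*$ will do. Otherwise $(0,h(0))\notin O$, because $O$ is open and contained in $epi(h)$. Separation gives $(y^*,\lambda)\in Y_0^*\times\mathbb R$ with
$$\lambda\alpha-\langle y^*,y\rangle>\lambda h(0)\qquad\text{for all }(y,\alpha)\in O.$$
The point $(0,\alpha_0)$ shows that $\lambda>0$, so we may take $\lambda=1$. Extending $y^*$ to $Y$ and using the density of $O$, we get $-h^*(y^*)\ge h(0)$. The reverse inequality always holds. ■

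Let $\widehat Q$ be the set of limits of sequences $G(x_j)$, where $x_j\in\mathcal U$ and $(b_{x_j},f_{x_j})$ is bounded in $X\times L^1(\mu)$. Our regularity condition is
$$0\in sqri(dom(g)-Q)\quad\text{for some convex } Q \text{ with } G(\mathcal U)\subseteq Q\subseteq\widehat Q. \tag{5}$$

**Theorem 3.2** *If $A$ is narrow and (5) holds, then $h$ is almost convex, $v(P)<+\infty$, and strong duality holds. In particular, this is so if $A$ is narrow and*
$$0\in sqri\big(dom(g)-conv(G(\mathcal U))\big). \tag{6}$$

**Proof:** The set $D=\{(b_x,f_x):x\in\mathcal U\}$ is countably decomposable in $X\times L^1(\mu)$. By Lemma 2.2, the operator $\widetilde A(u,r)=(-Au,\int r\,d\mu)$ is narrow. Put $C=\widetilde A(D)+epi(g)$. As in [4],
$$\{(y,\alpha):h(y)<\alpha\}\subseteq C\subseteq epi(h), \tag{7}$$
so $cl(C)=cl(epi(h))$.

Let $M=dom(g)-Q$ and $Y_0=\bigcup_{j\ge1}jM$. By (5), $Y_0$ is a closed subspace. Since
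$$dom(h)=dom(g)-G(\mathcal U)\subseteq M\subseteq cl(dom(h)),$$
the closed affine hull of $C$ is $Y_0\times\mathbb R$, and $0\in ri(cl(dom(h)))$.

Take $y\in M$. Write $y=z-\lim_jG(x_j)$, with $z\in dom(g)$ and $(b_{x_j},f_{x_j})$ bounded. Along a subsequence, $J(x_j)$ converges to some $\beta\in\mathbb R$. For every $\alpha\ge g(z)+\beta$,
$$(y,\alpha)=\lim_j\big[\widetilde A(b_{x_j},f_{x_j})+(z,\alpha-\beta)\big]\in\widehat C.$$
It follows that
$$Y_0\times\mathbb R=\bigcup_{i,j\ge1}j\,\big(\widehat C-(0,i)\big).$$
Hence $\widehat C$ is not meager in $Y_0\times\mathbb R$. Theorem 2.1 and (7) show that $h$ is almost convex and that $ri(cl(epi(h)))\ne\emptyset$. Now apply Theorem 3.1.

Finally, $\widehat Q$ is convex by Theorem 2.1 (i), applied to $D$, the operator $(u,r)\mapsto Au$ and $K=\{0\}$. Thus $Q=conv(G(\mathcal U))$ is allowed in (5). ■

For the rest of this section let $X=L^p(\mu;E)$, $U=E$ and $b(t,\xi)=\xi$. Write $I_f(u)=\int f(t,u(t))\,d\mu$ for $u\in\mathcal U$, and $I_f=+\infty$ elsewhere in $X$. Then $(P)$ and $(D)$ are the Fenchel pair for $I_f+g\circ A$. For coercive integrands, the regularity condition can be imposed on the closed convex relaxation.

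**Corollary 3.1** *Let $p<\infty$, let $A$ be narrow, and let $f(t,\xi)\ge c\|\xi\|^p-a(t)$ with $c>0$ and $a\in L^1(\mu)$. If $0\in sqri(dom(g)-A(dom(I_f^{**})))$, then*
$$\inf_X(I_f+g\circ A)=\inf_X(I_f^{**}+g\circ A)=\max_{y^*\in Y^*}\{-I_f^*(-A^*y^*)-g^*(y^*)\}<+\infty.$$

**Proof:** Since $I_f$ is proper and bounded below, $epi(I_f^{**})$ is the closed convex hull of $epi(I_f)$. The closure of $\{(Av,\alpha):\alpha\ge I_f(v)\}$ is convex by Lemma 2.2 (i) and Theorem 2.1 (i). It therefore contains $(Au,I_f^{**}(u))$ for each $u\in dom(I_f^{**})$.

Thus there are $u_j$ with $Au_j\to Au$ and $\sup_jI_f(u_j)<\infty$. The lower bound on $f$ makes $(u_j,f_{u_j})$ bounded in $X\times L^1(\mu)$. Hence (5) holds with $Q=A(dom(I_f^{**}))$, and Theorem 3.2 applies. By weak duality, the second infimum lies between $v(D)$ and $v(P)$. ■

We can now characterize the operators for which the integrand need not be convex.

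**Theorem 3.3** *For an operator $A:L^p(\mu;E)\to Y$ the following are equivalent:*

*(i) $A$ is narrow;*

*(ii) $A(D)$ is almost convex for every bounded, countably decomposable set $D$;*

*(iii) strong duality holds for every measurable $f$ and every proper, convex and lower semicontinuous $g$ satisfying (6).*

*If $p<\infty$ and $A$ has closed range, they are also equivalent to:*

*(iv) the problem $\inf\{I_f(u):Au=0\}$ has no duality gap for every Carathéodory integrand satisfying a bound $0\le f(t,\xi)\le c(1+\|\xi\|^p)$.*

**Proof:** Corollary 2.1 and Theorem 3.2 show that (i) implies (ii) and (iii). Under the additional assumptions, (iv) is a special case of (iii), because the set in (6) is then the range of $A$.

For the converses, fix $e$ and $S$, and let $D=\{\sigma e:\sigma\text{ a sign on }S\}$. We must show that $0\in cl(A(D))$. Under (ii) this follows from $D=-D$.

Under (iii), let $f(t,\cdot)$ be the indicator function of $\{\pm1_S(t)e\}$, and let $g=\|\cdot\|$. Condition (6) holds. Since $g^*\ge0$, testing the inner infimum in $(D)$ with $\pm1_Se$ gives $v(D)\le0$. Hence $\inf_{u\in D}\|Au\|=v(P)=0$.

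Under (iv), take $f(t,\xi)=dist(\xi,\{\pm1_S(t)e\})^p$. The same test gives $v(D)\le0$, so there are $u_j\in\ker A$ with $I_f(u_j)\to0$. Choosing the nearer of the two points at each $t$ gives signs $\sigma_j$ on $S$ with $\|u_j-\sigma_je\|_p\to0$. Thus $A(\sigma_je)\to0$. ■

The closedness required by $sqri$ cannot be dropped, even for integral operators.

**Example 3.1** *(A duality gap for every nonclosed range of a Hilbert space operator.)* Let $T:H\to Y$ be bounded, linear and injective, with $H$ a separable Hilbert space and $T(H)$ not closed. Then $T$ is not bounded below on any closed subspace of finite codimension. We can therefore choose orthonormal vectors $e_i$ with $\|Te_i\|\le2^{-i}$. Let $H_1$ be their orthogonal complement.

For an orthonormal basis $(\varphi_i)$ of $L^2(0,1)$, put $k=\sum_i\varphi_iTe_i$. On $L^2(0,1;\mathbb R\times H_1)$ define
$$A(u,z)=\int_0^1(uk+Tz)\,dt=T\Big(\sum_i\langle u,\varphi_i\rangle e_i+\int_0^1z\,dt\Big).$$
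This operator is narrow by Lemma 2.2. Minimize $\int_0^1(|u|-1)^2dt$ subject to $A(u,z)=0$. The constraint forces $u=0$, so $v(P)=1$. Testing with $(\pm1,0)$ gives $v(D)\le0$. Yet $dom(h)=T(H)$ is a linear subspace, so $0$ lies in both its intrinsic core and its quasi-relative interior.

Theorem 3.2 does not assert primal attainment, which can fail. In Example 2.1, maximize $s$ over the integral subject to $y=0$. Condition (6) holds, but the supremum $1$ is not attained, because $0\in cl(R)\setminus R$.

## 4 Applications: Lagrange and Fenchel duality

### 4.1 Lagrange duality with infinitely many constraints

Let $Y$ be separable, and let $K\subseteq Y$ be a closed convex cone with dual cone $K^*$. The interior of $K$ may be empty, and $K=\{0\}$ is allowed. Take $X=L^1(\mu;Y)$ and $G(x)=\int b(t,x(t))\,d\mu$.

**Theorem 4.1** *If $0\in sqri(conv(G(\mathcal U))+K)$, then*
$$\inf\{J(x):x\in\mathcal U,\ G(x)\in-K\}=\max_{y^*\in K^*}\ \inf_{x\in\mathcal U}\int_\Omega\big[f(t,x(t))+\langle y^*,b(t,x(t))\rangle\big]\,d\mu<+\infty.$$

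**Proof:** Apply Lemma 2.2 (ii) and Theorem 3.2 with $g=\delta_{-K}$. ■

For linear constraints in sequence spaces, the exponents alone decide whether every operator has the duality property.

**Corollary 4.1** *Let $\mu$ be Lebesgue measure on $[0,1]$, $E\ne\{0\}$ and $1\le p,q<\infty$. Statement (iii) of Theorem 3.3 holds for every operator $L^p(\mu;E)\to\ell^q$ if and only if $q\ne2$ or $p<2$.*

**Proof:** By Theorem A of [16], every bounded linear map $L^p(0,1)\to\ell^q$ is narrow when $q\ne2$ or $p<2$. Apply this to $\varphi\mapsto A(\varphi e)$ for each $e\in E$. If $q=2\le p$, take $0\neq e^*\in E^*$. The map $u\mapsto e^*\circ u$ into $L^2(0,1)\cong\ell^2$ is not narrow. ■

The case $p=\infty$ gives an exact bang-bang principle. From now on $\Omega\subseteq\mathbb R^n$ is bounded and open, with Lebesgue measure. Let $V$ be a closed subspace of $L^1(\Omega)$ whose unit ball is relatively compact in $L^1_{loc}(\Omega)$. By interior estimates, the integrable solutions of a homogeneous elliptic equation with constant coefficients form such a space.

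**Theorem 4.2** *Let $\varrho$ be measurable, with $\delta\le\varrho\le1-\delta$ for some $\delta>0$. Then there is a measurable set $B\subseteq\Omega$ such that*
$$\int_Bv\,dt=\int_\Omega\varrho v\,dt\qquad\text{for all }v\in V.$$
*For every $c\in L^1(\Omega)$, the infimum of $\int_Bc\,dt$ over these sets equals the infimum of $\int_\Omega cu\,dt$ over all measurable $u:\Omega\to[0,1]$ with the same moments.*

**Proof:** Define $A:L^\infty(\Omega)\to V^*$ by $\langle Au,v\rangle=\int uv\,dt$. Property (1) follows from dominated convergence.

To prove narrowness, partition a measurable set $S$ into measurable sets $S_i$, $i\ge1$, relatively compact in $\Omega$. The restriction of the unit ball of $V$ to $S_i$ is totally bounded in $L^1(S_i)$. Applying Lemma 2.2 (ii) to integration against a sufficiently fine finite net gives a sign $\sigma_i$ on $S_i$ with $\|A\sigma_i\|<2^{-i}\varepsilon$. Then $\sigma=\sum_i\sigma_i$ is a sign on $S$, and $|\int\sigma v\,dt|\le\sum_i|\int\sigma_iv\,dt|$ for all $v\in V$. Thus $\|A\sigma\|<\varepsilon$.

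Take $U=\{0,1\}$, $b(t,x)=x$, $f(t,x)=c(t)x$ and $g=\delta_{\{A\varrho\}}$. Put $\Delta=\{u:0\le u\le1\}$, which is the norm closed convex hull of $\mathcal U$ in $L^\infty$. Here $\widehat Q=cl(G(\mathcal U))$ is convex, so it contains $Q=A(\Delta)$. By the Hahn–Banach theorem, $A\varrho-Q$ contains the ball of radius $\delta$ about $0$. Hence (5) holds, and Theorem 3.2 gives feasibility and $v(P)=v(D)$.

The inner infimum in $(D)$ is unchanged when $\mathcal U$ is replaced by $\Delta$. The value of the problem over $\Delta$ therefore lies between $v(D)$ and $v(P)$. ■

### 4.2 Fenchel duality, relaxation and control

Let $1<p<\infty$, with conjugate exponent $p'$. Let $f:\Omega\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be jointly measurable, with conjugates taken in the second variable. We assume that
$$c|\xi|^p-a(t)\le f^{**}(t,\xi)\le c'|\xi|^p+a(t), \tag{8}$$
where $c,c'>0$ and $a\in L^1(\Omega)$. No upper bound is imposed on $f$ itself. The following is the standard conjugacy rule for integral functionals.

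**Lemma 4.1** *Under (8), $I_f$ is proper on $L^p$, $I_f^*=I_{f^*}$, and $I_f^{**}=I_{f^{**}}$ is finite everywhere.*

**Proof:** We use the measurable projection and selection theorems ([5], Chapter III). By the former and (8), $f^*$ is a convex Carathéodory integrand satisfying bounds of the form (8) with exponent $p'$. Given $q\in L^{p'}$ and $\varepsilon>0$, select a measurable $u$ with
$$q(t)\cdot u(t)-f(t,u(t))\ge f^*(t,q(t))-\varepsilon .$$
The lower bound in (8) and Young's inequality give $u\in L^p$ and $f_u\in L^1$. Hence $I_f$ is proper and $I_f^*\ge I_{f^*}$. The reverse inequality is immediate. The same argument applied to $f^*$ gives the last assertion. ■

Classical relaxation theorems for scalar variational integrals impose regularity and growth conditions on the integrand itself ([8]). Here measurability and (8) suffice.

**Theorem 4.3** *Let $d=n$, assume (8), and let $w_0\in W^{1,p}(\Omega)$. With both infima taken over $w\in w_0+W_0^{1,p}(\Omega)$,*
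$$\inf_w\int_\Omega f(t,\nabla w)\,dt=\inf_w\int_\Omega f^{**}(t,\nabla w)\,dt=\max_{q\in L^{p'},\ \operatorname{div}q=0}\int_\Omega\big[q\cdot\nabla w_0-f^*(t,q)\big]\,dt .$$

**Proof:** By Poincaré's inequality, $N=\nabla W_0^{1,p}(\Omega)$ is closed in $X=L^p(\Omega;\mathbb R^n)$. Let $A:X\to X/N$ be the quotient map. The dual of $X/N$ consists of the divergence free fields in $L^{p'}$.

We show that $A$ is narrow. Let $s:\mathbb R\to\{-1,1\}$ be a periodic square wave of mean zero, and let $\tau$ be a bounded primitive of $s$. For $e\ne0$ put $s_j(t)=s(j\,t\cdot e)$. If $\varphi\in C_c^\infty(\Omega)$, then
$$\nabla\big(j^{-1}\varphi(t)\tau(j\,t\cdot e)\big)=\varphi s_je+j^{-1}\tau(j\,t\cdot e)\nabla\varphi$$
belongs to $N$. Consequently, for each measurable $S$,
$$\limsup_j\|A(1_Ss_je)\|\le|e|\,\|1_S-\varphi\|_p .$$
The right side can be made arbitrarily small, so $A$ is narrow.

Since $A$ is surjective and $I_f^{**}$ is finite everywhere, Corollary 3.1 applies with $g=\delta_{\{A\nabla w_0\}}$. Lemma 4.1 gives the stated formulas. ■

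**Example 4.1** *(Every measurable field is a gradient modulo $\mathbb Z^n$.)* Let $v:\Omega\to\mathbb R^n$ be measurable. Put $f(t,\xi)=|\xi|^p$ if $\xi\in v(t)+\mathbb Z^n$, and $f(t,\xi)=+\infty$ otherwise. Then $|\xi|^p\le f^{**}(t,\xi)\le(|\xi|+\sqrt n)^p$. By Theorem 4.3, there is $w\in W_0^{1,p}(\Omega)$ with $\nabla w-v\in\mathbb Z^n$ almost everywhere. This may be compared with Alberti's theorem [1], where $\nabla w=v$ outside a set of small measure.

Finally, let $L$ generate a strongly continuous semigroup on $Y$. Let $E$ be a separable Hilbert space and let $\Lambda:E\to Y$ be bounded and linear. The system $y'=Ly+\Lambda u$ is exactly controllable in time $T$ when
$$A:L^2(0,T;E)\to Y,\qquad Au=\int_0^Te^{(T-t)L}\Lambda u(t)\,dt,$$
is surjective. Let $\kappa:\mathbb R\to\mathbb R$ be the piecewise affine function interpolating $k\mapsto k^2$ at the integers.

**Theorem 4.4** *Suppose that this system is exactly controllable in time $T$, and let $y\in Y$.*

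*(i) If $E=L^2(\omega)$ for a bounded open set $\omega$, then $Au=y$ has a solution $u:(0,T)\times\omega\to\mathbb Z$ in $L^2$. Moreover,*
$$\inf\Big\{\iint u^2:\ Au=y,\ u\text{ integer-valued}\Big\}=\inf\Big\{\iint\kappa(u):\ Au=y\Big\}.$$

*(ii) If $E=E'\times E''$, then $Au=y$ has a solution in which, at almost every time, at most one of the two components is nonzero.*

**Proof:** The operator $A$ is narrow over $(0,T)$ by Lemma 2.2 (ii).

(i). Let $F(u)=\|u\|_2^2$ for integer-valued $u$, and $F(u)=+\infty$ otherwise. Lemma 4.1 on $(0,T)\times\omega$ shows that $F^{**}(u)=\iint\kappa(u)$, which is finite everywhere. The functional $F$ is also a coercive integral functional of $E$-valued functions on $(0,T)$. Apply Corollary 3.1 with $g=\delta_{\{y\}}$.

(ii). The permitted controls form a countably decomposable set. Its convex hull is the whole space, since $(u',u'')=\frac12(2u',0)+\frac12(0,2u'')$. Apply Theorem 2.1 (iii) with $K=\{0\}$. ■

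The hypothesis holds, for example, for the Dirichlet wave equation on a smooth bounded domain, controlled in a neighborhood of the boundary for a sufficiently long time ([15]). Chaves-Silva, Ervedoza and Souza [6] obtain switching controls as in (ii) for finite dimensional systems and for classes of analytic semigroups. Part (ii) needs no analyticity, but assumes exact controllability and a bounded control operator.
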